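# Rigidity of Submodular Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular Hamming metrics replace the number of differing bits by a submodular function of the set of differing bits. They can be polynomially far from every weighted Hamming metric. We prove that this extra freedom disappears on vector data: for every normed space, the least distortion attainable with any binary encoder and any submodular Hamming metric is exactly the distortion of the space in $L_1$. The same holds for a larger class that contains the variation of information and the rank metric. The proof rests on a classification theorem: every translation-invariant, positively homogeneous, monotone submodular function of finite point sets is an average of maxima of linear functions. We also show that the Heisenberg group cannot be embedded in this class with bounded distortion, which extends the Cheeger–Kleiner theorem beyond $L_1$.

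## 1 Introduction

Choosing a family of distance functions fixes which geometries a learning algorithm can represent. For binary codes, the usual family is the weighted Hamming distances. Gillenwater et al. [1] proposed a richer one. Let $f:2^V\to\mathbb R_+$ be a *polymatroid* function, that is, normalized, monotone and submodular. Its *submodular Hamming (SH) metric* is
$$d_f(A,B)=f(A\triangle B).$$
(We allow distinct points to be at distance zero.) Subadditivity of $f$ in place of submodularity would also give a metric, but [1] requires submodularity in order to keep optimization tractable. We ask which geometries become representable on passing from modular to submodular $f$.

Our answer applies to a more general class. Let $F$ be a real function on the nonempty finite subsets of a set $M$, and write $F(B\mid A)=F(A\cup B)-F(A)$. We call $F$ a *spread function* if
$$0\le F(B\mid A')\le F(B\mid A)\qquad\text{whenever }\emptyset\ne A\subseteq A'.$$
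Equivalently, $F$ is monotone and satisfies the submodular inequality for intersecting pairs of sets. Spread functions that vanish exactly on singletons are diversities in the sense of [2]. Omitting braces around single points, the *submodular metric* of $F$ is
$$\rho_F(x,y)=\tfrac12\big[F(y\mid x)+F(x\mid y)\big].$$
SH metrics, information metrics and rank metrics all have this form (Proposition 3.1).

The *distortion* of a metric space $(M,d)$ in a class of metrics is the infimum of the numbers $D$ with the following property. Every finite $P\subseteq M$ has a map $\varphi$ into some space of the class, with metric $\rho$, such that
$$d(x,y)\le\rho(\varphi(x),\varphi(y))\le D\,d(x,y)\qquad(x,y\in P).$$
The encoder and the target may depend on $P$, and the code length is unlimited. We write $c_1$, $c_{\rm SH}$ and $c_{\rm sub}$ for the distortion in weighted Hamming, SH and submodular metrics. The first of these is the usual distortion of finite subsets in $L_1$ [3].

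Our main result is that **every normed space $X$ satisfies**
$$c_{\rm sub}(X)=c_{\rm SH}(X)=c_1(X).$$
We deduce it from a classification of the translation-invariant, homogeneous spread functions on $\mathbb R^k$. The closest classifications that we know, due to Firey [4] and to Bryant and Tupper [5], assume additivity under Minkowski sums. Our main step is to show that submodularity forces this additivity.

We also prove that $c_{\rm sub}(\mathbb H)=\infty$ for the Heisenberg group $\mathbb H$. Cheeger and Kleiner [6] proved that $c_1(\mathbb H)=\infty$, and our argument does not use their theorem. Table 1 summarizes the results.

**Table 1:** Distortion in four classes of metrics. The bold entries are the new lower bounds. The weighted Hamming values in rows two to five are known [6–11].

| Space | Weighted Hamming | SH | Submodular | Subadditive Hamming |
|---|---|---|---|---|
| Any normed space $X$ | $c_1(X)$ | **equal** | **equal** | 1 |
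| $\ell_p^k$, $2\le p\le\infty$ | $\Theta(k^{1/2-1/p})$ | **equal** | **equal** | 1 |
| Nuclear norm, $k\times k$ | $\Theta(\sqrt k)$ | **equal** | **equal** | 1 |
| Earth mover distance on $\{0,1\}^k$ | $\Theta(k)$ | **equal** | **equal** | 1 |
| Heisenberg group | $\infty$ | **∞** | **∞** | 1 |
| Worst SH metric on $n$ bits | $n^{\Omega(1)}$ | 1 | 1 | 1 |

Section 2 describes consequences of these results. Section 3 compares the classes and collects the basic tools. Sections 4 and 5 treat normed spaces and the Heisenberg group.

## 2 Applications

**Learned binary codes:** Bilmes and Bai [12, Section 7.4] propose to learn an encoder and a submodular function together, so that the resulting SH metric preserves the original distances. Suppose that these distances come from a norm and that the data fill some ball finely. By Theorem 4.4, no such system has better worst-case distortion than thresholds of suitably distributed random linear functions, compared in weighted Hamming distance. Theorem 4.6 shows that this already happens, up to a factor $1-\varepsilon$, at polynomially many bits of precision per coordinate.

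**Diversity scores:** Summarization methods score a set of feature vectors by a monotone submodular function. Suppose that the score should ignore the choice of origin and scale with the unit of length. By Theorem 4.3, the only possibilities are the facility location functions
$$F(A)=\int\max_{x\in A}\langle\theta,x\rangle\,d\mu(\theta)$$
with $\mu$ centered. If the score should also ignore rotations, it is a multiple of the Gaussian width.

**Information and rank distances:** Objects can also be represented by random variables or clusterings and compared by variation of information [13], or by its submodular generalization [14]. They can be represented by matrices and compared by the rank of the difference. The lower bounds in Table 1 hold for all these representations, over any alphabet or field.

**Low intrinsic dimension:** The Heisenberg group is doubling, and it is bi-Lipschitz equivalent to a metric of negative type [15]. By Theorem 5.2, these two properties together do not guarantee a submodular representation of bounded distortion.

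## 3 Properties of submodular metrics

We first check that the class contains the metrics named above.

**Proposition 3.1.** *The following are submodular metrics:*

1. *$f(A\triangle B)$, for a polymatroid $f$;*
2. *$2f(A\cup B)-f(A)-f(B)$, and in particular $H(Y\mid Z)+H(Z\mid Y)$ for finitely valued random variables;*
3. *$\operatorname{rank}(x-y)$, for matrices over a field.*

*Consequently $c_{\rm sub}\le c_{\rm SH}\le c_1$.*

*Proof.* For a nonempty family $\mathcal A$ of codes, let $U(\mathcal A)$ be the set of coordinates on which they do not all agree. If $\mathcal A$ and $\mathcal B$ intersect, then
$$U(\mathcal A\cup\mathcal B)=U(\mathcal A)\cup U(\mathcal B),\qquad U(\mathcal A\cap\mathcal B)\subseteq U(\mathcal A)\cap U(\mathcal B).$$
So $F(\mathcal A)=f(U(\mathcal A))$ is a spread function, and $\rho_F=d_f$. Item 3 follows in the same way, with $F$ the dimension of the sum of the row spaces of all differences. For item 2, take $F(\mathcal A)=2f(\bigcup\mathcal A)$. ∎

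On general metric spaces, $c_{\rm SH}$ can be much smaller than $c_1$. This reflects the known gap between submodular and coverage functions [16, 17]. We include a short example.

**Example 3.2.** Let $m\ge4$, let $q\in[m^2,2m^2]$ be prime, and put $V=\mathbb F_q^2$. Consider the polynomials of degree less than $m$ in each variable, and let $f(Y)$ be the dimension of the space of their restrictions to $Y$.

Let $Y_0=\{a+tb:t\in\mathbb F_q\}$ for independent uniform $a,b\in V$, and let $Y_1$ consist of $m^2$ independent uniform points. Then $f(Y_0)\le2m$. By the Schwartz–Zippel lemma, each point of $Y_1$ raises the rank with probability at least $1/2$. If $Z_i$ is a uniform subset of $Y_i$, subadditivity therefore gives $\mathbb Ef(Z_1)\ge m^2/4$.

A set $T\subseteq V$ of density $\tau$ meets $Y_1$ with probability at most $\min(1,q\tau)$. By pairwise independence, it meets $Y_0$ with probability at least $q\tau/(1+q\tau)$. Hence $|T\cap Z_1|$ is odd at most twice as often as $|T\cap Z_0|$ is. By Fourier expansion, any Boolean function separates a uniform $A$ from $A\triangle Z_1$ at most twice as often as it separates $A$ from $A\triangle Z_0$. It follows that
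$$c_1(2^V,d_f)\ge m/16=\Omega(|V|^{1/4}).$$

If submodularity is relaxed to subadditivity, there is no obstruction at all. The next proposition restates Fréchet's embedding.

**Proposition 3.3.** *Every finite metric is of the form $f(\varphi(x)\triangle\varphi(y))$, with $f$ a maximum of nonnegative modular functions.*

*Proof.* For each point $z$ and each two consecutive values $s<t$ of $d(z,\cdot)$, create a bit of weight $t-s$ that records whether $d(z,x)\ge t$. Let $f(Y)$ be the maximum over $z$ of the weight of the bits of $z$ in $Y$. Then $f(\varphi(x)\triangle\varphi(y))=\max_z|d(z,x)-d(z,y)|=d(x,y)$. ∎

The property that distinguishes submodular metrics is that a point lying between two others adds nothing to them. Define the *excess*
$$\operatorname{ex}(x,y,w)=\rho_F(x,y)+\rho_F(y,w)-\rho_F(x,w)=F(y\mid x)+F(w\mid y)-F(w\mid x).$$

**Lemma 3.4.** *For every spread function $F$ and finite set $A$,*
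$$0\le F(y\mid\{x,w\})\le\operatorname{ex}(x,y,w),\qquad F(A\mid\{x,w\})\le F(A\mid\{x,y\})+\operatorname{ex}(x,y,w).$$
*In particular, $\rho_F$ satisfies the triangle inequality.*

*Proof.* The first claim follows from
$$F(w\mid x)+F(y\mid\{x,w\})=F(y\mid x)+F(w\mid\{x,y\})\le F(y\mid x)+F(w\mid y).$$
For the second, use $F(A\mid\{x,w\})\le F(y\mid\{x,w\})+F(A\mid\{x,y,w\})$. ∎

We next replace arbitrary embeddings by a single symmetric one. Let $G$ be one of the following groups, with identity $e$, left-invariant metric $d$, and automorphisms $\delta_t$ ($t\ne0$) that multiply distances by $|t|$.

- A finite-dimensional normed space, with $\delta_tx=tx$.
- The Heisenberg group $\mathbb H=\mathbb R^2\times\mathbb R$, with
$$(p,s)(p',s')=\big(p+p',\ s+s'+\tfrac12\det(p,p')\big),\qquad\delta_t(p,s)=(tp,t^2s).$$
Here $d$ is the Carnot–Carathéodory metric, which induces the usual topology.

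Averaging over an amenable group is a standard device in embedding theory [18]. Here it takes the place of metric differentiation [19, 20]. We use the Markov–Kakutani–Day theorem [21]: a solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point.

**Lemma 3.5.** *If $c_{\rm sub}(G)<D$, there is a spread function $F$ on $G$ that vanishes on singletons and satisfies*
$$F(gA)=F(A),\qquad F(\delta_tA)=|t|F(A),\qquad d\le\rho_F\le Dd.$$

*Proof.* Let $\mathcal K$ be the set of spread functions on $G$ with $F(e)=0$ and $d\le\rho_F\le Dd$. It is defined by closed linear conditions. The conditions on subsets of $A\cup\{e\}$ imply
$$|F(A)|\le2D\sum_{x\in A}d(e,x),$$
since $-F(e\mid a)\le F(a)\le F(A)\le\sum_{x\in A}F(x\mid e)$ for $a\in A$. So $\mathcal K$ is convex and compact in the product topology.

For each finite $P\ni e$, the conditions on subsets of $P$ can be met: pull back a spread function along an embedding of $P$ and subtract a constant. By compactness, $\mathcal K$ is nonempty.

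The maps $x\mapsto g\,\delta_tx$ form a solvable group. It acts on $\mathcal K$ by sending $F$ to the function
$$A\mapsto\big(F(g\,\delta_tA)-F(g)\big)/|t|.$$
A fixed point satisfies $F(\delta_tA)=|t|F(A)$ and $F(gA)=F(A)+F(g)$. Thus $g\mapsto F(g)$ is a homomorphism to $\mathbb R$ that is invariant under $\delta_{-1}$. Since $G$ is generated by elements with $\delta_{-1}g=g^{-1}$, this homomorphism is zero. ∎

## 4 Embeddings of normed spaces

### 4.1 Unlimited-precision setting

In this subsection, $F$ is a spread function on $\mathbb R^k$ with
$$F(A+x)=F(A),\qquad F(tA)=tF(A)\quad(t>0).\tag{1}$$
We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $W=[-1,1]^k$. The support function of $A$ is $h_A(\theta)=\max_{x\in A}\langle\theta,x\rangle$, for unit vectors $\theta$.

**Lemma 4.1.** *$F(A)$ depends only on the convex hull of $A$, so $F$ is a monotone function of polytopes. Moreover, there is a constant $C_F$ such that*
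$$F(A')\le F(A)+C_F\,|A'|\,\varepsilon\tag{2}$$
*whenever each point of the finite set $A'$ is within distance $\varepsilon$ of $A$.*

*Proof.* By (1), $F$ vanishes on singletons. By (1) and the triangle inequality, $N(u)=F(\{0,u\})$ is a seminorm, and $F(y\mid x)=N(y-x)$. Thus $N(u)\le C_F|u|$ for some $C_F$. Adding the points of $A'$ to $A$ one at a time gives (2).

If $y$ lies on the segment between $x,w\in A$, then $\operatorname{ex}(x,y,w)=0$, so $F(y\mid A)=0$ by Lemma 3.4. Every point of $\operatorname{conv}A$ can be reached by finitely many such additions. Hence $F(A')\le F(A\cup A')=F(A)$ whenever $A'\subseteq\operatorname{conv}A$. ∎

The next lemma is the main step. It converts diminishing returns for unions into diminishing returns for Minkowski sums.

The difficulty is that adding a point $p$ to $A$ adds the whole set $p+L$ to $A+L$, and submodularity charges for each of its points. We arrange that $p$ protrudes from the hull of $A$ only in a narrow cone of directions. Usually a single point of $p+L$ then accounts for the entire change in the hull.

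**Lemma 4.2.** *For all polytopes $P\subseteq Q$ and $L$,*
$$F(Q+L)-F(P+L)\le F(Q)-F(P).$$

*Proof.* Fix $0<\eta<\varepsilon$ and put $\alpha=2\sqrt{\eta/\varepsilon}$.

*Step 1: growing $P$ into $Q$.* Choose a positive integer $T\ge\operatorname{diam}(Q)/\eta$, and let $K_i=(1-i/T)P+(i/T)Q$. Then $K_i\subseteq K_{i+1}\subseteq K_i+\eta B_2$. Choose finite sets $A_0\subseteq\dots\subseteq A_T$, with $A_i$ an $\eta$-dense subset of $K_i+\varepsilon B_2$. They satisfy
$$h_{A_i}\ge h_{K_i}+\varepsilon-\eta,\qquad K_i\subseteq\operatorname{conv}A_i\subseteq K_i+\varepsilon W.\tag{3}$$
Pass from $A_0$ to $A_T$ by adding one point at a time, completing each $A_i$ before starting the next.

Suppose that $p\in A_{i+1}$ is added to the current set $A\supseteq A_i$, and put $\gamma_p=F(p\mid A)$. Write $p=c+y$ with $c\in K_i$ and $|y|\le\varepsilon+\eta$. Let $\theta_p=y/|y|$, or any unit vector if $y=0$. If $\langle\theta,p\rangle>h_A(\theta)$, then (3) gives $\langle\theta,y\rangle>\varepsilon-\eta$. In that case $|\theta-\theta_p|^2\le2-2\frac{\varepsilon-\eta}{\varepsilon+\eta}\le\alpha^2$. Thus
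$$\langle\theta,p\rangle>h_A(\theta)\quad\Longrightarrow\quad|\theta-\theta_p|\le\alpha.\tag{4}$$

*Step 2: perturbing $L$.* Let $L$ have $r$ vertices. Move each by an independent uniform vector in $\varepsilon B_2$, and call the resulting finite set $L'$. Its diameter is at most $\Delta=\operatorname{diam}(L)+2\varepsilon$.

Call $p$ *good* if some $l_p\in L'$ satisfies $\langle\theta_p,l_p-l\rangle>\alpha\Delta$ for all other $l\in L'$. Then $l_p$ attains $h_{L'}(\theta)$ for every $\theta$ within $\alpha$ of $\theta_p$.

The $r$ numbers $\langle\theta_p,l\rangle$ are independent, and their densities are bounded in terms of $k$ and $\varepsilon$. So each $p$ fails to be good with probability at most $C\alpha$, where $C$ depends only on $k$, $L$ and $\varepsilon$.

*Step 3: comparing increments.* Diminishing returns and translation invariance give, for each $l\in L'$,
$$F(p+l\mid A+L')\le F(p+l\mid A+l)=\gamma_p.$$
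So adding $p$ to $A$ always raises $F(A+L')$ by at most $r\gamma_p$.

If $p$ is good, then $(A\cup\{p\})+L'$ and $(A+L')\cup\{p+l_p\}$ have the same support function. Indeed, both functions equal $h_A(\theta)+h_{L'}(\theta)$ when $\langle\theta,p\rangle\le h_A(\theta)$. Otherwise both equal $\langle\theta,p+l_p\rangle$, by (4). By Lemma 4.1, the increase is then at most $\gamma_p$.

The numbers $\gamma_p$ do not depend on $L'$, and they sum to $F(A_T)-F(A_0)$. Therefore
$$\mathbb E\big[F(A_T+L')-F(A_0+L')\big]\le(1+rC\alpha)\big(F(A_T)-F(A_0)\big).\tag{5}$$

*Step 4: taking limits.* By (3), and by (2) applied to sums of vertex sets,
$$\begin{aligned}
F(A_T+L')&\ge F(Q+L')\ge F(Q+L)-O(\varepsilon),\\
F(A_0+L')&\le F(P+L+2\varepsilon W)\le F(P+L)+O(\varepsilon),\\
F(A_T)-F(A_0)&\le F(Q+\varepsilon W)-F(P)\le F(Q)-F(P)+O(\varepsilon).
\end{aligned}$$
The implied constants depend on neither $\varepsilon$ nor $\eta$. Substitute these bounds in (5), let $\eta\to0$, and then let $\varepsilon\to0$. ∎

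We can now classify the invariant spread functions.

**Theorem 4.3.** *A function $F$ on the nonempty finite subsets of $\mathbb R^k$ is a spread function satisfying (1) if and only if*
$$F(A)=\int_{S^{k-1}}\max_{x\in A}\langle\theta,x\rangle\,d\mu(\theta)$$
*for a finite nonnegative Borel measure $\mu$ with $\int\theta\,d\mu=0$. The measure is unique.*

*Proof.* Every such integral is a spread function satisfying (1). For the converse, we first show that
$$F(K+L)=F(K)+F(L)\tag{6}$$
for all polytopes $K$ and $L$. We may assume that $0\in K$. Lemma 4.2 with $P=\{0\}$ and $Q=K$ gives $F(K+L)\le F(K)+F(L)$.

For integers $t\ge0$, let $a_t=F(L+tK)$. Apply Lemma 4.2 to the pair $L+tK\subseteq L+(t+1)K$, with $K$ as the added summand. This gives $a_{t+2}-a_{t+1}\le a_{t+1}-a_t$. Since $L+tK$ contains a translate of $tK$,
$$tF(K)\le a_t\le a_0+t(a_1-a_0).$$
Dividing by $t$ and letting $t\to\infty$ gives $a_1-a_0\ge F(K)$. This proves (6).

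The remaining step is the classical one behind [4]. Let $E\subseteq C(S^{k-1})$ be the vector space of differences $h_K-h_L$ of support functions of polytopes. It is dense [22, Section 1.7]. By (1) and (6),
$$\Lambda(h_K-h_L)=F(K)-F(L)$$
is a well-defined linear functional on $E$. It is positive, because $h_K\ge h_L$ implies $K\supseteq L$. Since $h_W\ge1$, positivity gives $|\Lambda g|\le F(W)\|g\|_\infty$.

So $\Lambda$ extends uniquely to a positive functional on $C(S^{k-1})$, and the Riesz representation theorem gives $\mu$. Finally, $\int\theta\,d\mu=0$ because $F$ vanishes on singletons. ∎

Our main theorem follows.

**Theorem 4.4.** *Every real normed space $X$ satisfies $c_{\rm sub}(X)=c_{\rm SH}(X)=c_1(X)$. If $X=(\mathbb R^k,\|\cdot\|)$ and $c_{\rm sub}(X)<D$, there is a finite measure $\nu$ on $S^{k-1}$ with*
$$\|u\|\le\int|\langle\theta,u\rangle|\,d\nu(\theta)\le D\|u\|\qquad(u\in X).$$

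*Proof.* Every finite set lies in a finite-dimensional subspace, so we may assume that $X=(\mathbb R^k,\|\cdot\|)$. Take $F$ from Lemma 3.5 and $\mu$ from Theorem 4.3. Since $\mu$ is centered,
$$\rho_F(0,u)=\int\max\{0,\langle\theta,u\rangle\}\,d\mu=\tfrac12\int|\langle\theta,u\rangle|\,d\mu.$$
Thus $\nu=\mu/2$ has the required property. It gives a linear embedding of $X$ in $L_1(\nu)$, so $c_1(X)\le D$. Proposition 3.1 supplies the reverse inequalities. ∎

A subset of $X$ with nonempty interior contains a scaled translate of every finite set, so it has the same distortion as $X$. This covers the earth mover distance on a finite metric space.

### 4.2 Finite-precision setting

The proof above uses compactness and does not say how fine a data set must be. For SH metrics we give a second, quantitative argument. It rests on the fact that, on codes lying nearly between two fixed codes, an SH metric is nearly a weighted Hamming metric on the same bits.

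**Lemma 4.5.** *Let $f$ be a polymatroid on $V$ and let $Q,Q'\subseteq V$. Put $e_A=d_f(Q,A)+d_f(A,Q')-d_f(Q,Q')$. There is a nonnegative modular function $w$ such that, for all $A,B\subseteq V$,*
$$d_f(A,B)-2e_A-2e_B\le w(A\triangle B)\le d_f(A,B).$$

*Proof.* Let $U=Q\triangle Q'$. Following Edmonds [23], order $U$ and give each element its marginal value with respect to its predecessors. Give all other elements weight zero. Then $w\le f$ and $w(U)=f(U)$. The function $\sigma=f-w$ is nonnegative and submodular, so $\sigma(Y\cap Z)$ and $\sigma(Y\cup Z)$ are both at most $\sigma(Y)+\sigma(Z)$.

The sets $U_A=U\cap(Q\triangle A)$ and $U'_A=U\cap(A\triangle Q')$ partition $U$. Hence $\sigma(U_A)+\sigma(U'_A)\le e_A$. Since
$$(A\triangle B)\cap U=(U_A\cap U'_B)\cup(U'_A\cap U_B),$$
we obtain $f((A\triangle B)\cap U)\le w(A\triangle B)+e_A+e_B$.

Let $J_A=(Q\triangle A)\cap(A\triangle Q')$. Submodularity and monotonicity give $f(J_A)\le e_A$. Also $(A\triangle B)\setminus U\subseteq J_A\cup J_B$. The lemma now follows from subadditivity. ∎

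A *$\beta$-net* is a maximal $\beta$-separated subset. We use the discretization theorem of Giladi, Naor and Schechtman [24] for $L_1$. It provides an absolute constant $\kappa>0$ such that, for every $k$-dimensional normed space $X$ and $0<\varepsilon<1$, every $\kappa\varepsilon^2k^{-5/2}$-net $\mathcal N$ of the unit ball satisfies $c_1(\mathcal N)\ge(1-\varepsilon)c_1(X)$. The choice of scale in the next proof is an instance of coarse differentiation (see [25]).

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Let $X$ be a $k$-dimensional normed space, let $0<\varepsilon<1/2$, and let $\beta\le\exp(-Ck^7/\varepsilon^6)$. Then every $\beta$-net $\mathcal N$ of the unit ball $B_X$ satisfies*
$$c_{\rm SH}(\mathcal N)\ge(1-\varepsilon)\,c_1(X).$$

*Proof.* Suppose that $\varphi$ embeds $\mathcal N$ in an SH metric $d_f$ with distortion $D$. John's theorem gives $c_1(X)\le\sqrt k$, so we may assume that $D\le\sqrt k$. Extend $\varphi$ measurably to $B_X$ by rounding to a nearest net point. Then $d(x,y)=d_f(\varphi(x),\varphi(y))$ satisfies
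$$\|x-y\|-2\beta\le d(x,y)\le D\|x-y\|+2D\beta.\tag{7}$$
For a small absolute constant $c$, set
$$\beta_0=\kappa(\varepsilon/2)^2k^{-5/2},\qquad\eta=c\varepsilon\beta_0,\qquad\gamma=\frac{\eta}{kD},\qquad J=\Big\lceil\frac D{\eta\gamma}\Big\rceil=O(k^7/\varepsilon^6).$$
For large $C$, the hypothesis ensures that $D\beta\le\eta\gamma^32^{-J}$.

Let $z$ and $v$ be independent and uniform in $\frac14B_X$ and $B_X$, respectively. Put
$$\bar d(u)=\mathbb E_z\,d(z,z+u),\qquad\lambda(R)=\mathbb E_v\,\bar d(Rv)/R.$$
At the scales $\gamma^22^{-i}$, $0\le i\le J$, we have $0\le\lambda\le3D$. By telescoping, some $R=\gamma^22^{-i}$ with $1\le i\le J$ satisfies $\lambda(R)-\lambda(2R)\le3D/J$. Fix this $R$, and let $r=\gamma R$.

For $y\in rB_X$, we bound the expected excess
$$E(y)=\mathbb E\big[d(z-Rv,z+y)+d(z+y,z+Rv)-d(z-Rv,z+Rv)\big].$$
Translating the uniform distribution on $sB_X$ by a vector $x$ changes it by at most $k\|x\|/s$ in total variation. Each of the three distances is $O(DR)$, so translating $z$ in each term gives
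$$E(y)=\mathbb E_v\big[\bar d(Rv+y)+\bar d(Rv-y)-\bar d(2Rv)\big]+O(kDR^2).$$
The function $g(u)=\bar d(u+y)-\bar d(u)$ satisfies $|g|\le3Dr$, by (7) and the triangle inequality. Translating $Rv$ therefore gives $\mathbb E[g(Rv)-g(Rv-y)]=O(kDr^2/R)$. Hence
$$E(y)\le2R\big(\lambda(R)-\lambda(2R)\big)+O(kDr^2/R+kDR^2)\le O(\eta r).$$

Let $w_{z,v}$ be the weights of Lemma 4.5 for $Q=\varphi(z-Rv)$ and $Q'=\varphi(z+Rv)$. Then
$$\rho(y,y')=\mathbb E\,w_{z,v}\big(\varphi(z+y)\triangle\varphi(z+y')\big)$$
is an $L_1$ metric on $rB_X$. By Lemma 4.5 and (7),
$$\|y-y'\|-O(\eta r)\le\rho(y,y')\le D\|y-y'\|+O(\eta r).$$
If $c$ is small enough, a $\beta_0r$-net of $rB_X$ thus has $L_1$ distortion at most $(1+\varepsilon/2)D$. The discretization theorem gives $(1-\varepsilon/2)c_1(X)\le(1+\varepsilon/2)D$, which implies the claim. ∎

## 5 Embeddings of the Heisenberg group

Minkowski sums of convex sets are not available in $\mathbb H$, so we use a different argument. Conditioning on a distant point splits a spread function into two parts, each monotone along a chosen direction. After many splits, each part is almost constant along one horizontal direction, and a commutator shows that it almost collapses the center. Monotonicity along lines is also the starting point of Cheeger and Kleiner's second proof for $L_1$ [26]. The commutator step resembles the analysis of sets of constant normal in [27].

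We identify $p\in\mathbb R^2$ with the horizontal element $(p,0)$, write the group product with a dot, and extend linear functions on $\mathbb R^2$ to $\mathbb H$ by ignoring the last coordinate. For a spread function $F$ on $\mathbb H$, put
$$\ell_F(g)=F(g),\qquad m_F(g)=F(\{e,g\}).$$
Call $F$ *stationary* if, for some constant $C$,
$$F(gA)=F(A)+\ell_F(g),\qquad F(\delta_tA)=tF(A)\ \ (t>0),\qquad m_F(g)\le C\,d(e,g).$$

We record some properties of a stationary $F$, dropping the subscripts. We have $F(e)=0$ and $F(y\mid x)=m(x^{-1}y)$. By Lemma 3.4, $m(gh)\le m(g)+m(h)$, and so $m$ is continuous. The function
$$\ell(g)=m(g)-m(g^{-1})\tag{8}$$
is a continuous homomorphism to $\mathbb R$, hence a linear function of the horizontal coordinate.

Finally, $((p/n)\cdot(p'/n))^n$ tends to the horizontal element $p+p'$ as $n\to\infty$. So $m(p+p')\le m(p)+m(p')$. The restriction of $m$ to $\mathbb R^2$ is therefore convex, and it is differentiable almost everywhere.

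**Lemma 5.1.** *Let $F$ be stationary. For almost every unit vector $v\in\mathbb R^2$, there are stationary spread functions $F_+$ and $F_-$ whose associated functions $m_\pm$, $\ell_\pm$ satisfy*
$$m_+(v)=m_-(-v)=0,\qquad m_\pm\le m\le m_++m_-,\qquad\ell_++\ell_-=\ell.$$

*Proof.* Let $v$ be a point of differentiability of $m|_{\mathbb R^2}$, with derivative $\lambda$. By homogeneity, $\lambda(v)=m(v)$.

*Step 1: distances to a distant point.* We claim that, for each fixed $g\in\mathbb H$,
$$m(g\cdot Tv)=Tm(v)+\lambda(g)+o(1)\qquad(T\to\infty).\tag{9}$$
Consider an element $(P,s)$ with $P=Tv+p$, where $p$ is fixed and $s=O(T)$. It equals $(P/2-y)\cdot(P/2+y)$ whenever $\det(P,y)=2s$, and this equation has a solution $y=O(1)$. Subadditivity and differentiability give
$$m(P,s)\le m(P/2-y)+m(P/2+y)=Tm(v)+\lambda(p)+o(1).$$
This bound applies to both $g\cdot Tv$ and $Tv\cdot g^{-1}$. Together with $2Tm(v)\le m(Tv\cdot g^{-1})+m(g\cdot Tv)$, it proves (9).

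*Step 2: conditioning on a distant point.* Fix a finite set $A$, a point $a\in A$ and $g\in\mathbb H$. Put
$$q_T=g\cdot Tv,\qquad a_S=a\cdot Sv,\qquad I=\inf_{S>0}F(A\mid\{a,a_S\}).$$
We claim that $F(A\mid\{a,q_T\})\to I$. Note that $I$ does not depend on $g$.

For fixed $S$, (9) shows that
$$\operatorname{ex}(a,a_S,q_T)=Sm(v)+m(a_S^{-1}q_T)-m(a^{-1}q_T)\to0\qquad(T\to\infty).$$
By Lemma 3.4, $\limsup_TF(A\mid\{a,q_T\})\le I$. For fixed $T$, (9) shows that
$$\operatorname{ex}(a,q_T,a_S)\to m(a^{-1}q_T)-\lambda(a^{-1}q_T)\qquad(S\to\infty),$$
and this limit tends to zero as $T\to\infty$. By Lemma 3.4 again, $I\le\liminf_TF(A\mid\{a,q_T\})$. This proves the claim.

Since $F(\{a,q_T\})=\ell(a)+m(a^{-1}q_T)$, the claim and (9) show that the limit
$$F_+(A)=\lim_{T\to\infty}\big[F(A\cup\{Tv\})-Tm(v)\big]$$
exists. They also show that replacing $Tv$ by $g\cdot Tv$ inside $F$ increases the limit by $\lambda(g)$.

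*Step 3: properties of the limit.* The function $F_+$ is a limit of spread functions, so it is one itself. It is homogeneous, by rescaling $T$. From
$$F(gA\cup\{Tv\})=\ell(g)+F(A\cup\{g^{-1}\cdot Tv\})$$
we get $F_+(gA)=F_+(A)+\ell(g)-\lambda(g)$. As $F_+(e)=0$, this gives $\ell_+=\ell-\lambda$. Moreover,
$$m_+(g)=\lim_TF(g\mid\{e,Tv\})\le m(g).$$
Thus $F_+$ is stationary. We have $m_+(v)=0$ because $\operatorname{ex}(e,v,Tv)=0$ for $T\ge1$.

By (8), $m|_{\mathbb R^2}$ is also differentiable at $-v$, with derivative $\ell-\lambda$. The same construction at $-v$ gives $F_-$, with $\ell_-=\lambda$. Finally, submodularity and monotonicity give
$$F(\{e,g,Tv\})+F(\{e,g,-Tv\})\ge m(g)+F(\{-Tv,Tv\}).$$
The last term equals $-T\ell(v)+2Tm(v)=Tm(v)+Tm(-v)$. Letting $T\to\infty$ gives $m_++m_-\ge m$. ∎

**Theorem 5.2.** *The Heisenberg group satisfies $c_{\rm sub}(\mathbb H)=\infty$. In particular, its finite subsets cannot be embedded with bounded distortion in SH, information or rank metrics.*

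*Proof.* Otherwise Lemma 3.5 gives a stationary $F$ with $m_F(z)>0$, where $z=(0,1)$ is central.

Split $F$ by Lemma 5.1 along a direction $v_1$. Split both parts along a common direction $v_2$, linearly independent of $v_1$, and fix the resulting four parts. Given $0<\alpha<1$, continue to split all current parts along directions $v_3,\dots,v_r$, until consecutive vectors among the $\pm v_i$ make an angle of at most $\alpha$. This is possible because each stage excludes only a null set of directions. Let $\mathcal G$ be the final collection of $2^r$ parts. Then
$$m_F(z)\le\sum_{G\in\mathcal G}m_G(z).\tag{10}$$

Splitting never increases $m$. So, for each $G\in\mathcal G$ and each $i$, the function $m_G$ vanishes at $v_i$ or at $-v_i$. By (8), $m_G=\max\{\ell_G,0\}$ at both vectors.

Consider the descendants of one of the first four parts. For $i=1,2$, their functions $m_G$ vanish at a common one of $\pm v_i$. Their values $\ell_G(v_i)$ therefore have a common sign, and these values sum to the value for their ancestor. Since $v_1,v_2$ form a basis,
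$$\sum_{G\in\mathcal G}|\ell_G|\le C_0,\tag{11}$$
where $|\ell_G|$ is the Euclidean norm and $C_0$ does not depend on $\alpha$.

Every unit vector $p$ can be written as $bu+b'u'$, where $u,u'$ are consecutive among the $\pm v_i$, both lie within $\alpha$ of $p$, and $b,b'\ge0$ satisfy $b+b'\le2$. Convexity and homogeneity of $m_G$ then give
$$m_G(p)\le2|\ell_G(p)|+2\alpha|\ell_G|\,|p|\qquad(p\in\mathbb R^2).$$
For each $G$, choose $p\in\ker\ell_G$ of length $\alpha^{-1/2}$, and a perpendicular vector $p'$ of length $\alpha^{1/2}$ with $\det(p,p')=1$. Then
$$m_G(\pm p)\le2\sqrt\alpha\,|\ell_G|,\qquad m_G(\pm p')\le4\sqrt\alpha\,|\ell_G|.$$
Since $z=p\cdot p'\cdot(-p)\cdot(-p')$, we obtain $m_G(z)\le12\sqrt\alpha\,|\ell_G|$. By (10) and (11), $m_F(z)\le12C_0\sqrt\alpha$. Letting $\alpha\to0$ gives a contradiction. ∎

## 6 Conclusion

We determined exactly how well submodular metrics can represent a normed space: as well as weighted Hamming metrics can, and no better. We also classified the invariant spread functions on $\mathbb R^k$ and extended the nonembeddability of the Heisenberg group to all submodular metrics. These results do not limit the gains that submodularity may offer in code length or on sparse data sets.

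Several quantitative questions remain open. We do not know whether Theorem 4.6 holds, up to a constant factor, for nets of inverse-polynomial mesh. Our proofs for general submodular metrics give no rates. In particular, they leave open whether the $\sqrt{\log N}$ lower bound of Naor and Young [28], for $N$-point subsets of $\mathbb H$ in $L_1$, extends to this class.

## References

[1] J. Gillenwater, R. Iyer, B. Lusch, R. Kidambi, and J. Bilmes. Submodular Hamming metrics. In *NIPS*, 2015.

[2] D. Bryant and P. Tupper. Hyperconvexity and tight-span theory for diversities. *Advances in Mathematics*, 231, 2012.

[3] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[4] W. Firey. A functional characterization of certain mixed volumes. *Israel Journal of Mathematics*, 24, 1976.

[5] D. Bryant and P. Tupper. Linear and sublinear diversities. arXiv preprint, 2024.

[6] J. Cheeger and B. Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. *Annals of Mathematics*, 171, 2010.

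[7] V. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[8] G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Mathematica*, 37, 1978.

[9] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[10] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

[12] J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[13] M. Meilă. Comparing clusterings: an information based distance. *Journal of Multivariate Analysis*, 98, 2007.

[14] R. Iyer, N. Khargonkar, J. Bilmes, and H. Asnani. Submodular combinatorial information measures with applications in machine learning. In *ALT*, 2021.

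[15] J. R. Lee and A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture. In *FOCS*, 2006.

[16] M.-F. Balcan and N. Harvey. Learning submodular functions. In *STOC*, 2011.

[17] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv preprint, 2013.

[18] I. Aharoni, B. Maurey, and B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel Journal of Mathematics*, 52, 1985.

[19] B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proceedings of the AMS*, 121, 1994.

[20] S. Pauls. The large scale geometry of nilpotent Lie groups. *Communications in Analysis and Geometry*, 9, 2001.

[21] M. M. Day. Fixed-point theorems for compact convex sets. *Illinois Journal of Mathematics*, 5, 1961.

[22] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

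[23] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[24] O. Giladi, A. Naor, and G. Schechtman. Bourgain's discretization theorem. *Annales de la Faculté des Sciences de Toulouse*, 21, 2012.

[25] J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. *Discrete & Computational Geometry*, 43, 2010.

[26] J. Cheeger and B. Kleiner. Metric differentiation, monotonicity and maps to $L^1$. *Inventiones Mathematicae*, 182, 2010.

[27] B. Franchi, R. Serapioni, and F. Serra Cassano. Rectifiability and perimeter in the Heisenberg group. *Mathematische Annalen*, 321, 2001.

[28] A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Annals of Mathematics*, 188, 2018.
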